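\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Graph}{Graph}
\newcommand{\ccone}{\overline{\cone}}

\title{A Set-Valued Lagrange Theorem for Convex Vector Programming without Interior Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every minimal point of a closed convex vector program in Banach spaces has, under Robinson's constraint qualification, an exact Lagrange multiplier which is an everywhere defined closed convex process. Neither ordering cone needs interior points or a base, and the point need not be properly minimal. Under Slater's condition, completeness and closedness are unnecessary too. The same process preserves weak minimality and several types of proper minimality. When no constraint qualification is available, we characterize the existence of a multiplier by means of sequences of functionals. The rule applies to programs which have no supporting hyperplane, no continuous linear multiplier, and no exact distance penalty.
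\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C25, 90C46, 90C48

\section{Introduction and Main Results}

A Lagrange multiplier replaces a constrained problem by an unconstrained one, and in convex programming it is traditionally obtained from a separating hyperplane \cite{Lue}. For vector programs the hyperplane is usually supplied by an interior point of the ordering cones. The natural cones of $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, have no such point, and several ways around this difficulty have been explored. Zheng and Ng \cite{ZN} gave approximate multiplier rules, Bao and Mordukhovich \cite{BM} worked with normal compactness conditions, and Durea, Dutta and Tammer \cite{DDT} studied approximate solutions. Exact penalties for vector programs are treated in \cite{HTY}, and set-valued dual variables in \cite{HL}.

Our starting point is the theorem of Garc\'ia-Casta\~no and Melguizo Padial \cite[Theorem~1.1]{GM1}. Assuming that both ordering cones have interior points and that Slater's condition holds, they attach to each minimal point a closed convex process, the Lagrange process, for which the point is \emph{weakly} minimal in the unconstrained program. It is minimal there under additional hypotheses. In \cite[Theorem~3.9]{GM2} they removed these additional hypotheses by using pointed processes, but kept both interiority assumptions and Slater's condition. Their recent work \cite{GM3} treats nonconvex programs with processes whose graphs have nonempty core. Existence is proved there under a Lipschitz condition, a bounded base for the ordering cone, and a nondegeneracy condition.

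In this work we show that, for convex programs, the standard constraint qualifications of scalar optimization are enough, whatever the ordering cones are. Let $X$, $Y$, $Z$ be real normed spaces, and let $Y$ and $Z$ be ordered by convex cones $Y_+$ and $Z_+$. We only assume $Y_+\ne -Y_+$, since otherwise every point is minimal. The choice $Z_+=\{0\}$ is allowed, so equality constraints are included. Given a nonempty convex set $\Omega\subset X$, a $Y_+$-convex map $f:\Omega\to Y$, and a $Z_+$-convex map $g:\Omega\to Z$, we consider
\[
\text{Min } f(x)\ \text{ such that }\ x\in\Omega,\ g(x)\le 0. \tag*{$(P(0))$}
\]
Following \cite{GM2}, we associate with a process $L:Z\rightrightarrows Y$ the program
\[
\text{Min } f(x)+L(g(x)+Z_+)\ \text{ such that }\ x\in\Omega. \tag*{$(D_L)$}
\]
We call $(P(0))$ \emph{closed} if $X$, $Y$, $Z$ are Banach spaces and the convex set
\[
\mathcal E:=\{(x,z,y)\colon x\in\Omega,\ g(x)\le z,\ f(x)\le y\}
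\]
is closed in $X\times Z\times Y$. This set is closed, for instance, when $\Omega$ and the cones are closed and $f$, $g$ are continuous. The constraint qualifications are those of Slater and Robinson \cite{Rob}:
\begin{itemize}
\item[(S)] there is $x_1\in\Omega$ such that $-g(x_1)\in\Int Z_+$;
\item[(R)] $(P(0))$ is closed and $\cone(g(\Omega)+Z_+)=Z$.
\end{itemize}
The remaining terminology in the next two statements is explained in Sections \ref{sec:prel} and \ref{sec:iff}.

\begin{theorem}\label{main}
Assume {\rm(S)} or {\rm(R)}. Let $x_0\in\Omega$ satisfy $g(x_0)\le0$, and put $y_0=f(x_0)$. Then there is a closed convex process $L:Z\rightrightarrows Y$, with domain $Z$ and finite norm, having the following properties.
\begin{itemize}
\item[(i)] $y_0$ is a minimal point of $(P(0))$ if and only if it is a minimal point of $(D_L)$. In this case $L$ is exact at $y_0$, that is,
\begin{equation}\label{exact}
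x\in\Omega,\quad g(x)\le z,\quad u\in L(z),\quad f(x)+u\le y_0\quad\Longrightarrow\quad z\le0\ \text{ and }\ u=0 .
\end{equation}
\item[(ii)] The same equivalence holds for weak, positive, Henig global, Henig, and Benson minimal points.
\item[(iii)] It also holds for super efficient points if $Y_+$ is normal, in particular if $Y_+$ has a bounded base.
\item[(iv)] $0\in L(g(x_0))$. If $Z_+$ is closed, then $L(g(x)+Z_+)=L(g(x))$ for all $x\in\Omega$.
\end{itemize}
\end{theorem}

By (iv), if $Z_+$ is closed then $(D_L)$ is the program $\text{Min}\,f(x)+L(g(x))$ of \cite{GM1}, and for any $Z_+$ the ``only if'' assertions hold for that program as well. It matters that $L$ is defined on all of $Z$, because the process with graph $(-Z_+)\times\{0\}$ merely restates the constraint.

The main case is (R), where the program may have no supporting hyperplane at all. We replace the hyperplane by a sequence of functionals, possibly unbounded, obtained from Baire's theorem. Such sequences turn out to describe exactly when a multiplier exists.

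\begin{theorem}\label{char}
Let $(P(0))$ be closed and let $y_0$ be a minimal point of it or, more generally, a nondominated point. The following statements are equivalent.
\begin{itemize}
\item[(a)] $(P(0))$ has a Lagrange multiplier at $y_0$.
\item[(b)] $(P(0))$ has a Lagrange multiplier at $y_0$ which is exact and has finite norm.
\item[(c)] There are $z_n^*\in Z^*$ and $y_n^*\in Y^*$, nonnegative on $Z_+$ and $Y_+$ respectively, such that
\begin{gather}
\liminf_n\,[\,y_n^*(f(x)-y_0)+z_n^*(g(x))\,]\ge0\quad\text{for every }x\in\Omega,\label{A1}\\
\text{for every $z\in Z$ there is $y\in Y$ with }\ \liminf_n\,[\,y_n^*(y)+z_n^*(z)\,]>0.\label{A2}
\end{gather}
\end{itemize}
\end{theorem}

For a constant sequence, \eqref{A1} is the classical Lagrangian inequality and \eqref{A2} says that $y^*\neq0$. Sequential multipliers are known in scalar programming \cite{Thi,JLD}, where they make up for a missing constraint qualification. Here they make up for a missing scalarization of the objective.

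We also obtain a duality formula which involves no closure (Corollary \ref{dual}). Moreover, the Lagrange process of \cite{GM1} is a multiplier precisely at the Benson minimal points, and under (R) it is a limit of exact multipliers at every minimal point (Theorem \ref{lagr}). Example \ref{ex1} is a linear program covered by Theorem \ref{main} for which none of the constructions in \cite{GM1,GM2,GM3}, and no continuous linear operator, gives a multiplier.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:seq} produces the sequences of functionals and turns them into processes. Section \ref{sec:nec} contains the existence theorem for exact multipliers. In Section \ref{sec:iff} we prove Theorems \ref{char} and \ref{main} and give the examples. Section \ref{sec:set} extends the results to set-valued data.

\section{Preliminaries and Notations}\label{sec:prel}

All cones are convex and contain the origin. We write $B_E$ for the closed unit ball of a normed space $E$, $d(\cdot,A)$ for the distance to a set $A$, $\cone(A):=\{ta\colon t\ge0,\ a\in A\}$, and $\ccone(A)$ for the closure of the latter set. The relation $y\le y'$ means $y'-y\in Y_+$, and similarly in $Z$. The cone $Y_+$ is \emph{normal} if there is $\gamma>0$ such that $0\le y\le y'$ implies $\|y\|\le\gamma\|y'\|$. Throughout the paper we fix
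\[
v\in Y_+\setminus(-Y_+)\qquad\text{and a closed cone}\quad Z_0\subset Z_+ .
\]

A \emph{closed convex process} is a set-valued map $L:Z\rightrightarrows Y$ whose graph is a closed cone \cite{AF}. We denote by $P(Z,Y)$ the set of those with $L(z)\ne\emptyset$ for every $z$, and put $\|L\|:=\sup_{z\in B_Z}d(0,L(z))$. It is convenient to describe $L$ by its reflected graph, and to name the set of values of $(D_L)$:
\[
M_L:=\{(z,y)\colon y\in L(-z)\},\qquad V(L):=\bigcup_{x\in\Omega}\bigl(f(x)+L(g(x)+Z_+)\bigr).
\]
Let $W(z):=\{f(x)\colon x\in\Omega,\ g(x)\le z\}$, and let $C$ be the projection of $\mathcal E$ on $Z\times Y$. The set $C$ is nonempty and convex, and $C+(Z_+\times Y_+)=C$. Directly from the definitions,
\begin{gather}
W(0)\subset W(0)+L(0)\subset V(L),\label{f1}\\
y\in W(0)+Y_+\iff(0,y)\in C,\qquad y\in V(L)+Y_+\iff(0,y)\in C+M_L.\label{f2}
\end{gather}
Once $y_0\in Y$ has been chosen, we set
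\[
C_0:=C-(0,y_0),\qquad K:=\cone(C_0).
\]
Note that $Z_+\times Y_+\subset\overline K$, because $(c+np)/n\in K$ whenever $c\in C_0$ and $p\in Z_+\times Y_+$.

A point $y_0\in Y$ is \emph{nondominated} by $A\subset Y$ if $A\cap(y_0-Y_+)\subset y_0+Y_+$. If in addition $y_0\in A$, it is a \emph{minimal point} of $A$. For a point nondominated by $A$ we have
\begin{equation}\label{nd}
y_0-tv\notin A+Y_+\quad\text{for all }t>0.
\end{equation}
Indeed, $a\le y_0-tv$ with $a\in A$ would give $y_0\le a\le y_0-tv$, and so $-v\in Y_+$. Nondominated and minimal points of $(P(0))$, of any type, are those of $W(0)$. For $(D_L)$ they are those of $V(L)$.

\begin{definition}
A process $L\in P(Z,Y)$ is a \emph{Lagrange multiplier} of $(P(0))$ at $y_0$ if $y_0$ is nondominated by $V(L)$. It is \emph{exact} at $y_0$ if \eqref{exact} holds.
\end{definition}

When $y_0\in W(0)$, the first condition means by \eqref{f1} that $y_0$ is a minimal point of $(D_L)$. Exactness adds that $(D_L)$ attains $y_0$ only at feasible points $x$ with $f(x)=y_0$.

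\begin{lemma}\label{crit}
Let $y_0$ be a nondominated point of $(P(0))$, and let $L\in P(Z,Y)$ satisfy $M_L\cap(-C_0)\subset Z_+\times\{0\}$. Then $L$ is an exact Lagrange multiplier at $y_0$.
\end{lemma}

\begin{proof}
Take $x,z,u$ as on the left of \eqref{exact}. Then $(z,y_0-u)\in C$, so $(-z,u)\in M_L\cap(-C_0)$. Hence $z\le0$ and $u=0$. In particular $x$ is feasible. Thus $V(L)\cap(y_0-Y_+)\subset W(0)\cap(y_0-Y_+)\subset y_0+Y_+$.
\end{proof}

\section{Separating Sequences and their Processes}\label{sec:seq}

Even for a closed program, $K$ may be a proper dense subset of $Z\times Y$. What it does inherit from $\mathcal E$ is a weaker property, expressed by convex series. Following Jameson \cite{Jam}, a set $A$ is \emph{cs-closed} if it contains the sum of every convergent series $\sum_i\lambda_ia_i$ with $a_i\in A$, $\lambda_i\ge0$, and $\sum_i\lambda_i=1$. Such sets are convex, closed convex sets are cs-closed, and the class is stable under intersections, translations, and dilations.

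The next two lemmas are standard tools from the proof of the Robinson--Ursescu theorem \cite{Jam,Rob,Urs,Zal}. We prove them in the form we need.

\begin{lemma}\label{stab}
Let $E$ and $E'$ be Banach spaces.
\begin{itemize}
\item[(i)] If $A\subset E\times E'$ is cs-closed and its projection on $E$ is bounded, then its projection on $E'$ is cs-closed.
\item[(ii)] If $A\subset E$ is cs-closed, so is $[0,1]A$.
\item[(iii)] If $A\subset E$ is cs-closed and $B\subset E$ is bounded, closed, and convex, then $A+B$ is cs-closed.
\end{itemize}
\end{lemma}

\begin{proof}
A convex series of points of a bounded subset of $E$ converges. In (i), therefore, a convergent convex series in the projection lifts to a convergent convex series in $A$. In (iii), if $\sum\lambda_i(a_i+b_i)$ converges, then $\sum\lambda_ib_i$ converges to a point of $B$, and hence $\sum\lambda_ia_i$ converges to a point of $A$. For (ii), let $q=\sum\lambda_it_ia_i$ with $t_i\in[0,1]$, and put $\tau=\sum\lambda_it_i\le 1$. If $\tau=0$ then $q=0$. Otherwise $q/\tau\in A$.
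\end{proof}

By a \emph{cs-chain} we mean an increasing sequence $(A_n)_{n\ge1}$ of cs-closed sets containing $0$.

\begin{lemma}\label{baire}
Let $E$, $Y$, $Z$ be Banach spaces.
\begin{itemize}
\item[(i)] If $(A_n)$ is a cs-chain in $E$ and $\bigcup_n n\overline{A_n}=E$, then $0\in\Int A_m$ for some $m$.
\item[(ii)] If $(A_n)$ is a cs-chain in $Z\times Y$ whose union projects onto $Z$, then there are $m$ and $\kappa>0$ such that every $z\in Z$ admits $y$ with $(z,y)\in\cone(A_m)$ and $\|y\|\le\kappa\|z\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Baire's theorem some $\overline{A_k}$ contains a ball $p+rB_E$ with $r>0$. The sets $n\overline{A_n}$ increase, so $-p/m\in\overline{A_m}$ for some $m\ge k$. By convexity, $\rho B_E\subset\overline{A_m}$ with $\rho=r/(m+1)$. Given $q_0\in\frac\rho2B_E$, choose inductively $a_i\in A_m$ such that $q_i:=2q_{i-1}-a_i\in\frac\rho2B_E$. Then $q_0=\sum_{i\ge1}2^{-i}a_i\in A_m$.

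(ii) By Lemma \ref{stab} (i), the sets $\{z\colon (z,y)\in A_n\text{ for some }y\in nB_Y\}$ form a cs-chain, whose union is $Z$. One of them is a neighbourhood of $0$ by (i), and the claim follows by scaling.
\end{proof}

The following result is our substitute for the separation theorem. The cone may be dense. The important feature is that all the functionals are normalized at one and the same vector, which takes over the role of an interior point.

\begin{proposition}\label{sep}
Let $H$ be a cone in a Banach space $E$ which is the union of a cs-chain $(A_n)$ and is not a vector subspace. Then there are $w\in\overline H$ and $h_n\in E^*$ such that, for all $n$,
\[
h_n(w)=1\qquad\text{and}\qquad h_n\ge-1/n\ \text{ on }A_n .
\]
\end{proposition}

\begin{proof}
Let $H':=\bigcup_n n\overline{A_n}\subset\overline H$, and suppose that $-\overline H\subset H'$. Then $\overline H$ is a closed vector subspace and $H'=\overline H$. Lemma \ref{baire} (i), applied in the Banach space $\overline H$, shows that the cone $H$ is a neighbourhood of $0$ in $\overline H$. Hence $H=\overline H$ is a subspace, contrary to the hypothesis.

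Consequently there is $w\in\overline H$ with $-w/n\notin\overline{A_n}$ for every $n$. The Hahn--Banach theorem gives $h_n\in E^*$ with $h_n(-w/n)<\inf_{A_n}h_n\le0$. Then $h_n(w)>0$, and we divide $h_n$ by this number.
\end{proof}

\begin{definition}
A sequence $(h_n)$ in $(Z\times Y)^*$ is \emph{separating at} $y_0$ if every $h_n$ is nonnegative on $Z_+\times Y_+$, $\liminf_nh_n(c)\ge0$ for every $c\in C_0$, and the set
\[
\Pi:=\{p\in Z\times Y\colon \liminf_nh_n(p)>0\}
\]
projects onto $Z$.
\end{definition}

With $h_n(z,y)=z_n^*(z)+y_n^*(y)$, this is condition (c) of Theorem \ref{char}. We first show how to find such sequences, and then how to build processes from them.

\begin{proposition}\label{find}
Let $(P(0))$ be closed, let $y_0\in Y$, and let $M\subset Z\times Y$ be a closed cone. Suppose that $H:=K+M$ projects onto $Z$ and that $(0,-tv)\notin C_0+M$ for all $t>0$. Then there is a separating sequence at $y_0$ such that $\Pi\cap\overline H$ projects onto $Z$ and is dense in $\overline H$.
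\end{proposition}

\begin{proof}
Fix $\bar x\in\Omega$ and define
\begin{align*}
C_n&:=\{(z,y-y_0)\colon (x,z,y)\in\mathcal E\text{ for some $x$ with }\|x-\bar x\|\le n\},\\
A_n&:=[0,n]C_n+(M\cap nB_{Z\times Y}),\qquad n\ge1.
\end{align*}
By Lemma \ref{stab}, $(A_n)$ is a cs-chain. Its union is $H$.

Suppose that $H$ is a subspace, and take $c\in C_0$. Since $c+(0,v)\in C_0\subset H$, we can write $-c-(0,v)=sc'+m$ with $s\ge0$, $c'\in C_0$, $m\in M$. Then
\[
\Bigl(0,-\frac{v}{1+s}\Bigr)=\frac{c+sc'}{1+s}+\frac m{1+s}\in C_0+M,
\]
a contradiction. So Proposition \ref{sep} provides $w=(w_Z,w_Y)\in\overline H$ and functionals $h_n$.

Each $h_n$ is bounded below on the nonempty set $C_n=C_n+(Z_+\times Y_+)$, and is therefore nonnegative on $Z_+\times Y_+$. Each $p\in H$ belongs to $A_n$ for all large $n$, so $\liminf_nh_n(p)\ge0$. This applies in particular to $p\in C_0$. It also gives
\[
p+\varepsilon w\in\Pi\cap\overline H\qquad(p\in H,\ \varepsilon>0),
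\]
which proves the density. Finally, given $z\in Z$, choose $p\in H$ with first coordinate $z-w_Z$. Then $p+w\in\Pi\cap\overline H$ has first coordinate $z$.
\end{proof}

The cones in the next statement are modelled on those of Bishop and Phelps \cite{BP}, with a tail of the sequence in place of a single functional.

\begin{proposition}\label{build}
Let $Y$, $Z$ be Banach spaces, let $y_0$ be a nondominated point of $(P(0))$, and let $(h_n)$ be separating at $y_0$. Let $N\supset Z_0\times\{0\}$ be a closed cone in $Z\times Y$ such that $\Pi\cap N$ projects onto $Z$. For $j\ge1$ let $L_j$ be the process whose reflected graph is
\[
M_j:=\Bigl\{p\in N\colon h_n(p)\ge\tfrac1j\,d(p,Z_0\times\{0\})\ \text{ for all }n\ge j\Bigr\}.
\]
Then $(M_j)$ is an increasing sequence of closed cones containing $Z_0\times\{0\}$, and its union contains $\Pi\cap N$. For all large $j$, $L_j$ is an exact Lagrange multiplier at $y_0$ with finite norm.
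\end{proposition}

\begin{proof}
The distance to a cone is continuous and sublinear, so each $M_j$ is a closed cone. It contains $Z_0\times\{0\}$ because the $h_n$ are nonnegative there. Clearly $M_j\subset M_{j+1}$. If $p\in\Pi\cap N$, then $h_n(p)\ge\delta$ for some $\delta>0$ and all large $n$, whence $p\in M_j$ for large $j$.

Thus $(M_j)$ is a cs-chain whose union projects onto $Z$. By Lemma \ref{baire} (ii), $L_j\in P(Z,Y)$ and $\|L_j\|<\infty$ for all large $j$. If $p\in M_j\cap(-C_0)$, then
\[
\tfrac1j\,d(p,Z_0\times\{0\})\le\limsup_nh_n(p)=-\liminf_nh_n(-p)\le0 .
\]
As $Z_0$ is closed, $p\in Z_0\times\{0\}$. Lemma \ref{crit} completes the proof.
\end{proof}

\section{Necessary Optimality Condition}\label{sec:nec}

We can now prove the multiplier rule. The point $y_0$ is not required to be attained. Under (S) the process is explicit, and the argument is a vector form of Zangwill's device \cite{Zan} of moving an infeasible point towards the Slater point.

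\begin{theorem}\label{exist}
Assume {\rm(S)} or {\rm(R)}, and let $y_0$ be a nondominated point of $(P(0))$. Then there is an exact Lagrange multiplier $L$ at $y_0$ such that $\|L\|<\infty$ and $Z_0\times\{0\}\subset M_L\subset\overline K$.
\end{theorem}

\begin{proof}
By \eqref{f2} and \eqref{nd},
\begin{equation}\label{miss}
(0,-tv)\notin C_0\quad\text{for all }t>0.
\end{equation}

Assume (R). The projection of $K$ on $Z$ is $\cone(g(\Omega)+Z_+)=Z$. We apply Proposition \ref{find} with $M=\{0\}$, and then Proposition \ref{build} with $N=\overline K$.

Assume (S). Choose $r>0$ with $2rB_Z\subset g(x_1)+Z_+$ and any $y_1\ge f(x_1)$. Then
\begin{equation}\label{slater}
(2rB_Z+Z_+)\times\{y_1-y_0\}\subset C_0 .
\end{equation}
Put $e:=y_1-y_0+v$, which is not zero by \eqref{miss} and \eqref{slater}, and define
\begin{equation}\label{pen}
L(z):=\{te\colon t\ge d(z,-Z_0)/r\}.
\end{equation}
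Then $L\in P(Z,Y)$, $\|L\|\le\|e\|/r$, and $M_L=\{(z,te)\colon d(z,Z_0)\le rt\}$. The points of $M_L$ with $t=0$ form the set $Z_0\times\{0\}\subset\overline K$.

Let $p=(z,te)\in M_L$ with $t>0$. Then $z/t\in2rB_Z+Z_0$, so $c:=(z/t,y_1-y_0)\in C_0$ and $p=t(c+(0,v))\in K$. If $-p\in C_0$, convexity would give
\[
\Bigl(0,-\frac{t}{1+t}v\Bigr)=\frac{-p+tc}{1+t}\in C_0,
\]
contrary to \eqref{miss}. Hence $M_L\subset\overline K$ and $M_L\cap(-C_0)\subset Z_0\times\{0\}$, and Lemma \ref{crit} applies.
\end{proof}

\begin{remark}
Suppose that $Y_+$ is closed and $Y=Y_+-Y_+$, as in every Banach lattice. Then $L$ can be chosen with $L(z)\subset Y_+$ for all $z$, so that it is a nonnegative penalty. Under (S), choose $y_1$ above both $f(x_1)$ and $y_0$. Under (R), take $N=\overline K\cap(Z\times Y_+)$. This is admissible because $\Pi\cap\overline K$ is stable under the addition of $\{0\}\times Y_+$.
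\end{remark}

As a consequence, the unconstrained programs recover the upper image of $(P(0))$ itself, even when it is not closed.

\begin{corollary}\label{dual}
Under {\rm(S)} or {\rm(R)},
\[
W(0)+Y_+=\bigcap_{L\in P(Z,Y)}\bigl(V(L)+Y_+\bigr).
\]
\end{corollary}

\begin{proof}
The inclusion ``$\subset$'' follows from \eqref{f1}. If $y_0\notin W(0)+Y_+$, then $W(0)\cap(y_0-Y_+)=\emptyset$, so $y_0$ is nondominated. For the process of Theorem \ref{exist}, exactness yields $V(L)\cap(y_0-Y_+)=\emptyset$. That is, $y_0\notin V(L)+Y_+$.
\end{proof}

\section{Necessary and Sufficient Conditions}\label{sec:iff}

We first characterize the existence of multipliers. Next we compare them with the Lagrange process, which leads to the assertions on proper minimality. The section ends with three examples.

\subsection{Multipliers without a Constraint Qualification}

\begin{proof}[Proof of Theorem \ref{char}]
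Proposition \ref{build} with $N=Z\times Y$ gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is obvious. For (a)$\Rightarrow$(c), let $L$ be a Lagrange multiplier at $y_0$. Since its domain is $Z$, the cone $K+M_L$ projects onto $Z$. By \eqref{nd} for $A=V(L)$ and by \eqref{f2}, $(0,-tv)\notin C_0+M_L$ for all $t>0$. Proposition \ref{find} with $M=M_L$ yields (c).
\end{proof}

\begin{remark}
If $Y_+$ has interior points, the sequence in (c) can be taken constant, so that (c) is the classical condition. Indeed, let $e+\delta B_Y\subset Y_+$ with $\delta>0$, and put $a_n=y_n^*(e)$. Then $\|y_n^*\|\le a_n/\delta$, and \eqref{A2} with $z=0$ gives $\liminf_na_n>0$. Discard the finitely many indices with $a_n=0$. By \eqref{A2} for $z$ and $-z$, the sequence $z_n^*/a_n$ is pointwise bounded, hence bounded. Any weak$^*$ cluster point $(z^*,y^*)$ of $(z_n^*,y_n^*)/a_n$ is nonnegative on the cones and satisfies \eqref{A1} and $y^*(e)=1$.
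\end{remark}

\subsection{The Lagrange Process and Proper Minimal Points}

In this subsection $y_0\in W(0)$ and
\[
T:=\ccone(W(0)+Y_+-y_0),
\]
which is a closed cone containing $Y_+$. The reflected graph of the \emph{Lagrange process} $L_{y_0}$ of \cite{GM1} is the intersection of the half-spaces $\{h\ge0\}$, where $h$ runs over the nonzero continuous functionals which are nonnegative on $C_0$. It is $Z\times Y$ if there are none. This definition makes sense for arbitrary cones, and the bipolar theorem gives $M_{L_{y_0}}=\overline K$ (compare \cite[Theorem~5.5]{GM2}).

We use the following notions, see \cite{Ben,Ha}. A base of $Y_+$ is a convex set $\Theta\subset Y_+$ with $0\notin\overline\Theta$ such that each nonzero element of $Y_+$ has exactly one positive multiple in $\Theta$. Henig minimality is taken in the form of \cite[Theorem~21.7]{Ha}, which is the one used in the proofs of \cite{GM1}.

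\begin{definition}\label{proper}
A point $y_0\in A\subset Y$ is called:
\begin{itemize}
\item[(i)] \emph{weak minimal} if $\Int Y_+\ne\emptyset$ and $(A-y_0)\cap(-\Int Y_+)=\emptyset$;
\item[(ii)] \emph{positive minimal} if some $y^*\in Y^*$ is positive on $Y_+\setminus\{0\}$ and nonnegative on $A-y_0$;
\item[(iii)] \emph{Henig global minimal} if $(A-y_0)\cap(-\Int\mathcal K)=\emptyset$ for some pointed cone $\mathcal K$ with $Y_+\setminus\{0\}\subset\Int\mathcal K$;
\item[(iv)] \emph{Henig minimal} if $(A-y_0)\cap(-\cone(\Theta+\eta\Int B_Y))=\{0\}$ for some base $\Theta$ of $Y_+$ and some $0<\eta<d(0,\Theta)$;
\item[(v)] \emph{Benson minimal} if $\ccone(A+Y_+-y_0)\cap(-Y_+)\subset Y_+$;
\item[(vi)] \emph{super efficient} if $\ccone(A-y_0)\cap(B_Y-Y_+)\subset\rho B_Y$ for some $\rho>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{sand}
Let $W(0)\subset A\subset y_0+T$. Each of the properties {\rm(i)--(v)} in Definition \ref{proper} holds for $y_0$ in $W(0)$ if and only if it holds for $y_0$ in $A$. If $Y_+$ is normal, the same is true of {\rm(vi)}.
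\end{lemma}

\begin{proof}
All six properties pass to subsets containing $y_0$, so we only have to go from $W(0)$ to $A$.

Each of (i)--(iv) says that $W(0)-y_0$ misses $-O$, where $O$ is, respectively,
\[
\Int Y_+,\qquad\{y^*>0\},\qquad\Int\mathcal K,\qquad\bigcup_{t>0}t(\Theta+\eta\Int B_Y).
\]
In each case $O$ is open, $0\notin O$, $O+Y_+\subset O$, and $tO=O$ for $t>0$. If $T$ met $-O$, we would have $t(y+p-y_0)\in-O$ for some $t>0$, $y\in W(0)$, $p\in Y_+$. Then $y-y_0\in-O$, a contradiction. Hence $A-y_0\subset T$ misses $-O$.

For (v), it suffices to note that $\ccone(A+Y_+-y_0)=T$.

For (vi), let $y\in T$ and $y\le b\in B_Y$. Choose $a\in\cone(W(0)-y_0)$ and $p\in Y_+$ with $\|a+p-y\|\le1$. Then $a+p\le b':=b+a+p-y$ and $\|b'\|\le2$. From $a\le b'$ we get $\|a\|\le2\rho$, and from $0\le p\le b'-a$ we get $\|p\|\le\gamma(2+2\rho)$. Thus $T\cap(B_Y-Y_+)$ is bounded. As $\ccone(A-y_0)\subset T$, the proof is complete.
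\end{proof}

Sufficient conditions for $L_{y_0}$ to be a multiplier are given in \cite{GM1,GM2}. The next theorem gives a necessary and sufficient one, and describes what remains true when it fails.

\begin{theorem}\label{lagr}
Assume {\rm(S)} or {\rm(R)}, and let $y_0\in W(0)$.
\begin{itemize}
\item[(i)] $L_{y_0}\in P(Z,Y)$, $\|L_{y_0}\|<\infty$, $L_{y_0}(0)=T$, and $V(L_{y_0})=y_0+T$.
\item[(ii)] $L_{y_0}$ is a Lagrange multiplier at $y_0$ if and only if $y_0$ is a Benson minimal point of $(P(0))$.
\item[(iii)] If {\rm(R)} holds and $y_0$ is minimal, then $\Graph(L_{y_0})$ is the closure of the union of an increasing sequence of graphs of exact Lagrange multipliers at $y_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) There is $\kappa>0$ such that every $z\in Z$ admits $u$ with $(z,u)\in K$ and $\|u\|\le\kappa\|z\|$. Under (S) this follows from \eqref{slater}, which holds for any $y_0$. Under (R) it follows from Lemma \ref{baire} (ii), applied to the cs-chain $([0,n]C_n)$ from the proof of Proposition \ref{find}. Hence $L_{y_0}\in P(Z,Y)$ and $\|L_{y_0}\|\le\kappa$.

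By \eqref{f2}, $(0,y)\in K$ if and only if $y\in\cone(W(0)+Y_+-y_0)$. So $T\subset L_{y_0}(0)$. Conversely, let $(z_k,y_k)\in K$ converge to $(0,y)$. Choose $(-z_k,u_k)\in K$ with $\|u_k\|\le\kappa\|z_k\|$. Then $(0,y_k+u_k)\in K$ and $y_k+u_k\to y$, so $y\in T$.

Now \eqref{f1} gives $y_0+T\subset V(L_{y_0})$. If $y\in V(L_{y_0})$, then $(0,y-y_0)\in C_0+\overline K\subset\overline K$ by \eqref{f2}, and so $y-y_0\in T$.

(ii) By (i), both conditions mean that $T\cap(-Y_+)\subset Y_+$.

(iii) In the proof of Theorem \ref{exist} under (R), the cones $M_j$ of Proposition \ref{build} lie in $\overline K$. Their union contains $\Pi\cap\overline K$, which is dense in $\overline K$ by Proposition \ref{find}. It remains to discard finitely many indices $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $Z_0=Z_+$ if $Z_+$ is closed, and $Z_0=\{-tg(x_0)\colon t\ge0\}$ otherwise. If $y_0$ is a minimal point of $(P(0))$, let $L$ be given by Theorem \ref{exist}. If it is not, let $L=L_{y_0}$. In both cases $L\in P(Z,Y)$, $\|L\|<\infty$, and $Z_0\times\{0\}\subset M_L\subset\overline K$. By \eqref{f1} and Theorem \ref{lagr} (i),
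\[
W(0)\subset V(L)\subset y_0+T .
\]
In the first case $L$ is an exact multiplier. In the second, $y_0$ is not minimal in the larger set $V(L)$ either. This proves (i), and Lemma \ref{sand} gives (ii) and (iii).

Finally, $0\in L(-z')$ for every $z'\in Z_0$. In particular $0\in L(g(x_0))$, and $L(z+z')\subset L(z+z')+L(-z')\subset L(z)$ for all $z\in Z$. This proves (iv).
\end{proof}

\subsection{Examples}

Let $\ell_2$ carry its natural order, and define $\Delta:\ell_2\to\ell_2$ by $\Delta\xi=(\xi_1,\xi_2-\xi_1,\xi_3-\xi_2,\dots)$. If $\Delta\xi\le0$, then $0\ge\xi_1\ge\xi_2\ge\cdots$ and $\xi_n\to0$, so $\xi=0$. A vector orthogonal to the range of $\Delta$ is a constant sequence, so this range is dense.

The first example shows that the multipliers of Theorem \ref{main} cannot be replaced by any of the familiar kinds, even when $Y$ and $Z$ are Hilbert spaces and the data are linear.

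\begin{example}\label{ex1}
Let $I=[0,1]$, and let $e_s$, $s\in I$, be the unit vectors of $\ell_1(I)\subset\ell_2(I)$. The unit ball of $\ell_2(I)$ has the cardinality of $I$. Mapping the vectors $e_s$ onto it, we obtain a continuous linear surjection $Q:\ell_1(I)\to\ell_2(I)$. Define $J:\ell_1(I)\to\ell_2$ by $(Jx)_n=2^{-n}\sum_sx_ss^{n-1}$, with $0^0=1$. Let $Y=\ell_2\times\R$ with the coordinatewise order, and put
\begin{gather*}
\Omega=X=\ell_1(I)\times\ell_1(I)\times Y,\qquad Z=\ell_2(I)\times Y,\qquad Z_+=\{0\},\\
f(x,p,u)=\Bigl(\Delta Jx,\,-\sum_sp_s\Bigr)+u,\qquad g(x,p,u)=(Qx+p,\,u).
\end{gather*}
Then (R) holds and $y_0=0$ is a minimal point, so there is an exact Lagrange multiplier at $0$. However:
\begin{itemize}
\item[(a)] $C$ is dense, so it has no supporting hyperplane and $L_{y_0}(z)=Y$ for all $z$.
\item[(b)] No continuous linear operator is a multiplier at $0$.
\item[(c)] No multiplier at $0$ has a graph with nonempty core, or has the form \eqref{pen} for some $e\in Y$ and $r>0$.
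\end{itemize}
\end{example}

\begin{proof}
The maps are continuous, the cones are closed, and $g$ is onto, so (R) holds. The operator $J$ is injective because a finite signed measure on $[0,1]$ is determined by its moments. Its range is dense: if $\xi$ is orthogonal to every $Je_s$, the power series $\sum_n2^{-n}\xi_ns^{n-1}$ vanishes on $I$, and so $\xi=0$.

Let $(x,p,u)$ be feasible with $f(x,p,u)\le0$. Then $u=0$ and $\Delta Jx\le0$. Hence $x=0$ and $p=-Qx=0$. Thus $0$ is minimal.

(a) Let $(z_1^*,z_2^*)\in Z^*$ and $(\xi^*,\alpha)\in Y^*$ define a functional which vanishes on the subspace $(g,f)(X)\subset C$. Testing at $(0,e_s,0)$ gives $z_1^*(e_s)=\alpha$ for all $s$, so $\alpha=0$ and $z_1^*=0$. Testing at $(x,0,0)$ gives $\xi^*=0$, since $\Delta J$ has dense range. Testing at $(0,0,u)$ then gives $z_2^*=0$.

(b) Let $A:Z\to Y$ be linear and continuous. Each of the countably many coordinates of $s\mapsto A(e_s,0)$ belongs to $\ell_2(I)$, and so has countable support. Hence $A(e_s,0)=0$ for some $s$. Then $f(0,e_s,0)+Ag(0,e_s,0)=(0,-1)$, which dominates $0$.

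(c) The core of a closed convex subset of a Banach space is its interior. So for a process $L$ of either kind there are $y'\in Y$, $z'\in\ell_2(I)$, and a nonempty open set $O\subset Y$ such that $y'\in L(z',u)$ for all $u\in O$. Choose $x'$ with $Qx'=z'$. Adding the points $(x',0,u)$, $u\in O$, to the feasible points, we see that
\[
V(L)\supset W(0)+f(x',0,0)+O+y'.
\]
The cone $W(0)+Y_+$ is dense by (a) and Theorem \ref{lagr} (i). Therefore $V(L)+Y_+=Y$, and $L$ is not a multiplier by \eqref{nd}.
\end{proof}

For a scalar Lipschitz objective, an error bound for the constraint is enough to produce a multiplier. This is no longer so in our setting.

\begin{example}
Let $\Omega=X=\ell_2\times\ell_2$, and let $Y=\ell_2$ and $Z=\R$ carry their natural orders. Put $f(\xi,u)=\Delta\xi+u$ and $g(\xi,u)=\|u\|$. The program is closed, $g$ is the distance to the feasible set, and $0$ is a minimal point of $W(0)=\Delta(\ell_2)$. Moreover, $W(z)\subset W(0)+|z|B_Y$ for all $z$. But $W(1)=\Delta(\ell_2)+B_Y=Y$, so $V(L)\supset W(1)+L(1)=Y$ for every $L\in P(Z,Y)$. Hence there is no Lagrange multiplier.
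\end{example}

Finally, closedness cannot be omitted from (R).

\begin{example}
Let $\Omega=X=Z$ be an infinite-dimensional Banach space, $Z_+=\{0\}$, $Y=\R$, and $Y_+=\R_+$. Let $g$ be the identity and $f$ a discontinuous linear functional. Then $g(\Omega)=Z$ and $W(0)=\{0\}$. Every $L\in P(Z,\R)$ has finite norm by Lemma \ref{baire} (ii), whereas $f$ is unbounded below on $B_Z$. So $V(L)$ is unbounded below and $L$ is not a multiplier. If $X$ is renormed by $\|x\|+|f(x)|$, then $\mathcal E$ becomes closed. Thus the completeness of $X$ cannot be omitted either.
\end{example}

\section{The Set Optimization Version}\label{sec:set}

Let $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$ have nonempty values and convex epigraphs, and consider
\[
\text{Min } F(x)\ \text{ such that }\ x\in\Omega,\ G(x)\cap(-Z_+)\ne\emptyset. \tag*{$(\mathcal P(0))$}
\]
Now $W(0)$ is the union of the sets $F(x)$ over the feasible points, and
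\begin{gather*}
\mathcal E:=\{(x,z,y)\colon x\in\Omega,\ z\in G(x)+Z_+,\ y\in F(x)+Y_+\},\\
V(L):=\bigcup_{x\in\Omega}\bigl(F(x)+L(G(x)+Z_+)\bigr).
\end{gather*}
Closedness is defined through $\mathcal E$ as before. Condition (S) asks for some $x_1\in\Omega$ and $z_1\in G(x_1)\cap(-\Int Z_+)$, and (R) asks for closedness and $\cone(G(\Omega)+Z_+)=Z$. In \eqref{exact} and \eqref{A1}, the vectors $f(x)$ and $g(x)$ are replaced by arbitrary elements of $F(x)$ and $G(x)$. In Theorem \ref{main} we fix $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-Z_+)$. Its assertion (iv) then says that $0\in L(z_0)$, and that $L(G(x)+Z_+)=L(G(x))$ if $Z_+$ is closed.

\begin{theorem}
With these conventions, Theorems \ref{main}, \ref{char}, \ref{exist}, and \ref{lagr} and Corollary \ref{dual} hold for $(\mathcal P(0))$.
\end{theorem}

\begin{proof}
The set $\mathcal E$ is convex, projects onto $\Omega$, and is stable under the addition of $\{0\}\times Z_+\times Y_+$. Its projection on $Z$ is $G(\Omega)+Z_+$. Since $x$ is feasible exactly when $0\in G(x)+Z_+$, relations \eqref{f1} and \eqref{f2} again follow from the definitions.

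For Lemma \ref{crit}, let $y\in F(x)$, $z\in G(x)+Z_+$, $u\in L(z)$, and $y+u\le y_0$. Then $(z,y_0-u)\in C$, so $(-z,u)\in M_L\cap(-C_0)$. Hence $z\le0$ and $u=0$, so that $x$ is feasible and $y+u\in W(0)$.

The other proofs use the data only through these facts and through the vectors $g(x_0)$, $g(x_1)$, and $f(x_1)$. These are replaced by $z_0$, $z_1$, and any element of $F(x_1)$.
\end{proof}

\end{document}
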